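# On the Complexity of Exact Nash Equilibria in Games With Few Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed Nash equilibria in multi-objective normal-form games with rational payoffs, where players maximise a utility of their expected payoff vector. Continuous quasiconcave utilities guarantee an equilibrium, but it can be irrational already with two players. Our main result is that such games are nevertheless no harder than bimatrix games. For two players, a fixed number of objectives and continuous quasiconcave semialgebraic utilities, some exact equilibrium has an algebraic description of polynomial size, and computing one is PPAD-complete. Further players are allowed if their total number of actions is bounded. In particular, exact equilibria of ordinary $m\times m\times k$ games can be computed in PPAD for fixed $k$. We then examine the assumptions. The algebraic degree of a unique equilibrium can grow exponentially with the number of objectives. Every rational polynomial utility that has no critical points and is not quasiconcave admits games with approximate equilibria of doubly exponential accuracy but no exact equilibrium. Finally, for every rational polynomial utility with a saddle point on an indifference surface, deciding whether a two-player game has an equilibrium is $\exists\mathbb R$-complete.

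**Keywords:** Nash equilibria · Multi-objective games · Computational complexity

## 1 Introduction

The computation of Nash equilibria changes character between two and three players. A bimatrix game with rational payoffs has a rational equilibrium of polynomial size, and finding one is complete for the class PPAD [1, 2]. With three players, equilibria may be irrational and have exponential algebraic degree. Their exact computation is FIXP-complete and is not known to be an NP search problem [3].

Many interactions have several objectives. Two carriers that compete for routes, for instance, may each care about both revenue and punctuality. Multi-Objective Normal-Form Games (MONFGs) model this with payoff vectors and a utility function for each player. Under the Expected Scalarised Returns (ESR) criterion, a player maximises expected utility, which gives an ordinary game called the trade-off game. Under the Scalarised Expected Returns (SER) criterion, a player maximises the utility of the expected payoff vector, and equilibria can fail to exist [4].

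Röpke, Roijers, Nowé and Rădulescu [5] proved that continuous quasiconcave utilities guarantee an equilibrium under SER. For quasiconvex utilities, they computed the pure equilibria from the trade-off game. They also showed that the trade-off game may in general share no equilibrium with the SER game, and left the computation of mixed equilibria open. There is an apparent obstacle to reducing that problem to a bimatrix game: non-linear utilities make equilibria irrational, just as a third player does.

We show that this obstacle can be overcome when the number of objectives is fixed. Payoffs are rational throughout. In the first three results below, there are two players, the number of objectives is fixed, and the utilities are continuous, quasiconcave and semialgebraic.

1. We prove that an approximate equilibrium with polynomially many bits of accuracy lies close to an exact equilibrium, and can be turned into an exact equilibrium in polynomial time (Theorem 4).
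2. We prove that computing an exact equilibrium is PPAD-complete, so that it reduces to solving one bimatrix game (Theorem 6).
3. We show that deciding whether an equilibrium meets given utility thresholds is NP-complete (Corollary 7).
4. We obtain the same results with additional players who have boundedly many actions in total, and with ESR players whose scalarised payoffs are rational. This covers ordinary three-player games in which one player has boundedly many actions (Corollary 9).
5. We construct two-player games with $d$ objectives and $(d-1)(e+1)$ actions per player whose unique equilibrium has algebraic degree $e^{d-1}$ (Theorem 8).
6. For rational polynomial utilities without critical points, we show that the closeness property in the first result holds if and only if the utility is quasiconcave (Theorem 12).
7. For every rational polynomial utility with a saddle point on an indifference surface, we prove that equilibrium existence is $\exists\mathbb R$-complete, even against a single ESR opponent (Theorem 13).

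## 2 Background

### 2.1 Multi-Objective Normal-Form Games

An MONFG has $n\ge2$ players and $d$ objectives. Player $i$ has a set $A_i$ of $m_i$ actions and a payoff function $p_i:A_1\times\dots\times A_n\to\mathbb Q^d$. We allow $d=1$. Let $S_i$ be the simplex of mixed strategies of player $i$, let $m=\sum_i m_i$, and let $S=\prod_iS_i\subset\mathbb R^m$. The expected payoff vector at $s\in S$ is
$$p_i(s)=\sum_a p_i(a)\prod_j s_j(a_j).$$
It lies in the convex hull $K_i$ of player $i$'s payoff vectors. Given a utility function $u_i:K_i\to\mathbb R$, the SER value of $s$ is $U_i(s)=u_i(p_i(s))$. Players use SER unless stated otherwise. The function $u_i$ is *quasiconcave* if every set $\{w:u_i(w)\ge c\}$ is convex.

**Definition 1 (Equilibria).** For $\varepsilon\ge0$, a profile $s$ is an *$\varepsilon$-equilibrium* if $U_i(s_i',s_{-i})\le U_i(s)+\varepsilon$ for all $i$ and all $s_i'\in S_i$. A *Nash equilibrium* (NE) is a $0$-equilibrium.

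**Example 1.** Let both players have the utility $u(w)=w_1w_2$, which is quasiconcave on the non-negative quadrant, in the following game.

| | $A$ | $B$ |
|---|---|---|
| $A$ | $(1,1);(0,0)$ | $(0,0);(1,1)$ |
| $B$ | $(0,0);(1,1)$ | $(2,1);(0,0)$ |

Let $x$ and $y$ be the players' probabilities of $A$. If $x\ne\frac12$, the column player chooses the row player's less likely action, and the row player then wants to switch to it. Hence $x=\frac12$ in any NE. At this value $\partial U_1/\partial x=y^2-2(1-y)^2$, so $y=2-\sqrt2$. The trade-off game gives $y=\frac23$ instead.

### 2.2 Instances and Exact Equilibria

A *formula* is built from polynomial inequalities with rational coefficients, Boolean connectives and quantifiers over $\mathbb R$. Polynomials are written with all coefficients up to their degree. A function is *semialgebraic* if a formula defines its graph.

**Definition 2 (Instance and width).** An *instance* is an MONFG with continuous utilities $u_i$, each given by a quantifier-free formula for its graph over $K_i$. It is *quasiconcave* if every $u_i$ is. Its *width* is $d+m_3+\dots+m_n$, and its encoding length is denoted by $L$.

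The width of a two-player game is its number of objectives. The utilities are part of the input. They may be polynomials, minima of linear functions, or Cobb–Douglas and CES functions with rational exponents, among others.

We fix an upper bound $k$ on the width. A quantity is *bounded* if it is bounded in terms of $k$, and all polynomial bounds may depend on $k$.

**Definition 3 (Exact description).** An *exact description* of a vector consists of a real algebraic number $\alpha$, given by its minimal polynomial and an isolating interval, and rational polynomials $q_j$ such that the $j$-th coordinate is $q_j(\alpha)$.

PPAD consists of the total NP search problems that reduce in polynomial time to finding an equilibrium of a bimatrix game [2]. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the truth of existential sentences over $\mathbb R$.

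### 2.3 Real Algebra in Fixed Dimension

Call a formula *small* if it can be constructed in polynomial time and has a bounded total number of variables in prenex form. We use the following facts.

- **(F1)** An equivalent quantifier-free formula can be computed from a small formula in polynomial time. Its degrees are bounded by a polynomial in the largest input degree alone. If the defined set is non-empty, an exact description of one of its points can be computed in polynomial time [6, Chapters 13–14].
- **(F2)** A subset of $\mathbb R$ defined by a small formula is a finite union of intervals whose non-zero endpoints have absolute value at least $2^{-\mathrm{poly}}$. This follows from (F1) and Cauchy's root bound.
- **(F3)** For a set defined by a small formula, we can decide in polynomial time whether its interior is non-empty and, if so, find a rational point in it. To see this, apply (F1) to the centres and radii of cubes contained in the set, and round the centre.

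A semialgebraic function of one variable is continuous and either constant or strictly monotone on each of finitely many intervals. Hence it has one-sided limits if it is bounded. Finally, polynomials over $\mathbb Q$, or over a number field given as input, can be factored in polynomial time [7, 8].

By Carathéodory's theorem, every point in the convex hull of a list of vectors in $\mathbb R^d$ is a mixture of $d+1$ of them. Membership in the hull is therefore a disjunction over polynomially many tuples, all sharing the same $d+1$ weight variables. In this way, small formulas can quantify over $K_i$ and over the payoff vectors of all mixed deviations.

## 3 From Approximate to Exact Nash Equilibria

In this section, we show that an approximate equilibrium can be moved onto one of finitely many algebraic sets of bounded dimension. An exact equilibrium is then recovered as a limit. All instances in this section are quasiconcave and have width at most $k$.

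It is useful to allow side conditions. A *constraint* consists of polytopes $Q_i\subseteq S_i$, given by rational inequalities, and rational lower bounds on some of the values $U_i(s)$. Its encoding is counted in $L$. Let $E_\varepsilon$ be the set of $\varepsilon$-equilibria in $\prod_iQ_i$ that meet the lower bounds. These sets are compact, and $E_0=\bigcap_{\varepsilon>0}E_\varepsilon$.

### 3.1 Charts of Bounded Dimension

Write $s=(x,y,t)$, where $x=s_1$, $y=s_2$ and $t=(s_3,\dots,s_n)$. Define
$$\sigma(s)=\Big(p_1(s),\ p_2(s),\ \big(p_j(a,s_{-j})\big)_{j\ge3,\,a\in A_j}\Big)\in\mathbb R^h .$$
The dimension $h$ is bounded. The map $\sigma$ is linear in $x$ for fixed $(y,t)$, and linear in $y$ for fixed $(x,t)$.

**Lemma 1 (Linear certificates).** *Let $s=(x,y,t)$ be an $\varepsilon$-equilibrium with $\varepsilon>0$. For $i=1,2$, the set of pairs $(\lambda_i,c_i)\in\mathbb R^d\times\mathbb R$ satisfying*
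$$\lambda_i\cdot p_i(a,s_{-i})\le c_i\quad\text{for all }a\in A_i,\tag{1}$$
$$u_i(w)<U_i(s)+2\varepsilon\quad\text{for all }w\in K_i\text{ with }\lambda_i\cdot w\le c_i\tag{2}$$
*has non-empty interior. Given such pairs, let $s'=(x',y',t)$ be any profile with $\sigma(s')=\sigma(s)$ that satisfies (1) for $i=1,2$. Then $s'$ is a $2\varepsilon$-equilibrium with the same expected payoff vectors as $s$.*

*Proof.* The set $\{w\in K_i:u_i(w)\ge U_i(s)+2\varepsilon\}$ is compact and convex. It is disjoint from the convex hull of the vectors $p_i(a,s_{-i})$. A hyperplane therefore separates the two sets strictly. If the first set is empty, take $(\lambda_i,c_i)=(0,1)$. In both cases, (1) and (2) survive small perturbations of the pair.

The values of $t$ and $\sigma$ determine all expected payoff vectors, as well as the payoff vectors of all deviations of players $j\ge3$. For $i\le2$, condition (1) places the payoff vector of every deviation from $s'$ in the set $\{\lambda_i\cdot w\le c_i\}$. By (2), the deviation gains less than $2\varepsilon$. ∎

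Collect the boundedly many parameters in $\theta=(t,\lambda_1,c_1,\lambda_2,c_2)$, and put
$$X(\theta)=\{x\in Q_1:\lambda_2\cdot p_2(x,a,t)\le c_2\text{ for all }a\in A_2\},$$
$$Y(\theta)=\{y\in Q_2:\lambda_1\cdot p_1(a,y,t)\le c_1\text{ for all }a\in A_1\}.$$
Write $X(\theta)$ as $\{x:C(\theta)x\le e(\theta)\}$. The entries of $C$ and $e$ are polynomials in $\theta$ of bounded degree.

A *basis* for player 1 is a set $I$ of rows of this system together with a set $J$ of at most $h$ coordinates, where $|I|+|J|=m_1$. Let $M(\theta)$ be the square matrix formed by the rows $I$ of $C(\theta)$ and the unit rows indexed by $J$. Using the adjugate matrix, define
$$x(\theta,\xi,\tau)=\tau\,\operatorname{adj}M(\theta)\begin{pmatrix}e_I(\theta)\\ \xi\end{pmatrix},\qquad \xi\in\mathbb R^J,\ \tau\in\mathbb R.$$
A basis for player 2 defines $y(\theta,\xi',\tau')$ from $Y(\theta)$ in the same way.

**Definition 4 (Chart).** The *chart* of a pair of bases is the polynomial map
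$$\varphi(\theta,\xi,\tau,\xi',\tau')=\big(x(\theta,\xi,\tau),\ y(\theta,\xi',\tau'),\ t\big)\in\mathbb R^m .$$

A chart has boundedly many variables and degree $O(m)$. Its coefficients can be computed from the bases in time polynomial in $L$, by interpolating the determinants. In particular, its size does not depend on any approximation error.

**Lemma 2 (Moving onto a chart).** *If $s\in E_\varepsilon$ with $\varepsilon>0$, then the image of some chart meets $E_{2\varepsilon}$. If $s$ and $\varepsilon$ are rational, such a chart can be computed from them in polynomial time.*

*Proof.* Fix $\theta$ according to Lemma 1, so that $x\in X(\theta)$ and $y\in Y(\theta)$. Let $x'$ be a vertex of the polytope
$$\{\tilde x\in X(\theta):\sigma(\tilde x,y,t)=\sigma(s)\},$$
which contains $x$. Next, let $y'$ be a vertex of the polytope
$$\{\tilde y\in Y(\theta):\sigma(x',\tilde y,t)=\sigma(s)\},$$
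which contains $y$. Lemma 1 gives $(x',y',t)\in E_{2\varepsilon}$.

Since $x'$ is a vertex, the rows of $C(\theta)$ that are tight at $x'$, together with the $h$ equations, have rank $m_1$. The tight rows alone thus have rank at least $m_1-h$. Choose a maximal independent set $I$ of them, and complete it to a basis of $\mathbb R^{m_1}$ with unit rows $J$. Then $M(\theta)$ is invertible and
$$x'=x\big(\theta,\ x'_J,\ 1/\det M(\theta)\big).$$
The same argument applies to $y'$, so $(x',y',t)$ is in the image of a chart.

For rational $s$ and $\varepsilon$, conditions (1) and (2) form a small formula, and (F3) provides a rational $\theta$. The vertices and bases are then found by linear programming and Gaussian elimination. ∎

The strategies $x'$ and $y'$ may have full support. What is bounded is the dimension of the smallest faces of $X(\theta)$ and $Y(\theta)$ that contain them.

### 3.2 Recovering an Exact Equilibrium

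The matrix $M(\theta)$ may become singular as the error tends to zero. We handle this by taking a limit, so that no non-degeneracy assumption is needed.

**Lemma 3 (Limits along a chart).** *There is a polynomial $g_0$ with the following property. If the image of a chart $\varphi$ meets $E_\varepsilon$ for $\varepsilon=2^{-g_0(L)}$, then an exact description of a point of $E_0$ can be computed from $\varphi$ in polynomial time.*

*Proof.* Let $z$ denote the variables of $\varphi$. The vectors $p_i(a,\varphi(z)_{-i})$ are polynomial in $z$ and have polynomial size, because $n$ and the number of variables are bounded. By Section 2.3, the condition $\varphi(z)\in E_\varepsilon$ is a small formula in $(z,\varepsilon)$.

The set of $\varepsilon>0$ for which this condition has a solution is closed upwards. By (F2), its infimum is either zero or larger than $2^{-g_0(L)}$, for a polynomial $g_0$ that does not depend on the chart. Under our hypothesis the infimum is zero. Hence $\varphi^{-1}(E_\varepsilon)$ is closed and non-empty for every $\varepsilon>0$.

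Among its points of minimum Euclidean norm, let $z(\varepsilon)$ be the lexicographically first. A small formula defines this function. The curve $s(\varepsilon)=\varphi(z(\varepsilon))$ is semialgebraic and stays in $S$, so it has a limit $s^*$ as $\varepsilon\downarrow0$. The sets $E_\varepsilon$ are closed and nested, so $s^*\in E_0$.

It remains to describe all coordinates of $s^*$ together. For $c\in\mathbb Z^m$, the number $c\cdot s^*$ is the only $v$ satisfying
$$\forall\gamma>0\ \ \exists\varepsilon_0>0\ \ \forall\varepsilon\in(0,\varepsilon_0):\ |c\cdot s(\varepsilon)-v|<\gamma .$$
This is a small formula whose degrees are bounded independently of $c$. By (F1), $c\cdot s^*$ is algebraic of degree at most $D$, where $D$ is polynomial in $L$ and independent of $c$. By factoring, we obtain its minimal polynomial and an isolating interval in time polynomial in $L$ and the length of $c$.

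By the primitive element theorem, some number $c\cdot s^*$ generates the field $\mathbb Q(s^*)$. This field therefore has degree at most $D$. Now try the vectors $c=(1,l,\dots,l^{m-1})$ for $l=1,\dots,mD^2$. Two distinct complex embeddings of the field agree on $c\cdot s^*$ for at most $m-1$ values of $l$. One of these candidates thus generates the field, and we take a candidate $\alpha$ of largest degree.

Finally, factor the minimal polynomial of each coordinate $s_j^*$ over $\mathbb Q(\alpha)$. The linear factor whose root lies in the isolating interval of $s_j^*$ gives $s_j^*=q_j(\alpha)$. ∎

**Theorem 4.** *For every $k$ there is a polynomial $g$ such that the following hold for all quasiconcave instances of width at most $k$.*

*(a) If some $2^{-g(L)}$-equilibrium satisfies a given constraint, then so does an NE with an exact description of polynomial size. Such an NE can be computed in polynomial time from any rational $2^{-g(L)}$-equilibrium that satisfies the constraint.*

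*(b) For every integer $b\ge1$, every $2^{-g(L+b)}$-equilibrium is within $2^{-b}$ of an NE in the maximum norm.*

*Proof.* Part (a) follows from Lemmas 2 and 3 whenever $g\ge g_0+1$. For part (b), take a dyadic box of side $2^{-b}$ that contains the given profile. Its intersection with $S$ is a constraint of length polynomial in $L+b$. Apply (a) to this constraint and enlarge $g$. ∎

## 4 Complexity for Quasiconcave Utility Functions

We now combine Theorem 4 with a fixed-point computation to obtain the main result. We then show that the number of objectives has to be bounded.

### 4.1 Equivalence With Bimatrix Games

We use a result of Etessami and Yannakakis [3, Proposition 2.2]. Suppose that a self-map $F$ of a unit cube has rational values at rational points, can be evaluated there in polynomial time, and has a Lipschitz constant of polynomial bit length. Then finding a rational $z$ with $\|F(z)-z\|_\infty\le\gamma$, for $\gamma>0$ given in binary, is in PPAD.

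**Lemma 5 (Approximate equilibria).** *For quasiconcave instances of width at most $k$, finding a rational $\varepsilon$-equilibrium is in PPAD when $\varepsilon>0$ is given in binary.*

*Proof.* Each $u_i$ is uniformly continuous on $K_i$. By (F3), we can compute a rational $\gamma>0$ such that $\|w-w'\|_2\le\gamma$ implies $|u_i(w)-u_i(w')|\le\varepsilon/3$ on $K_i$. Moreover, $\|p_i(s)-p_i(s')\|_2\le\max_a\|p_i(a)\|_2\,\|s-s'\|_1$. We thus obtain a rational $\delta>0$ such that
$$\|s-s'\|_2\le\delta\ \Longrightarrow\ |U_i(s)-U_i(s')|\le\varepsilon/3\quad\text{for all }i.\tag{3}$$

For rational $s$, we can also compute a rational strategy $B_i(s)$ whose utility against $s_{-i}$ is within $\varepsilon/3$ of the optimum. Indeed, for some $(d+1)$-tuple of actions, with repetitions allowed, the suitable weights have non-empty interior in the $d$-dimensional simplex. We try all tuples and apply (F3).

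Let $\pi:[0,1]^m\to S$ be the Euclidean projection. It is $1$-Lipschitz, preserves rationality and is computable in polynomial time. Put $R=\lceil2m/\delta\rceil$ and take the standard Kuhn triangulation of the cube with grid spacing $1/R$. Set $F(v)=(B_i(\pi(v)))_i$ at each grid point $v$, and extend $F$ affinely over the simplices. This map takes values in $S$, can be evaluated in polynomial time, and is $mR$-Lipschitz in the maximum norm.

Find a rational $z$ with $\|F(z)-z\|_\infty\le1/R$, and put $s=F(z)$. Every vertex $v$ of a simplex containing $z$ satisfies $\|\pi(v)-s\|_2\le\|v-s\|_2\le\delta$. Applying (3) twice shows that $B_i(\pi(v))$ is within $\varepsilon$ of optimal against $s_{-i}$. The strategy $s_i$ is a mixture of these responses. By quasiconcavity, it is also within $\varepsilon$ of optimal. ∎

**Theorem 6.** *For every fixed $k$, computing an exact description of a Nash equilibrium of a quasiconcave instance of width at most $k$ is PPAD-complete. Hardness holds for two players with any fixed non-constant, continuous, quasiconcave, semialgebraic utilities on a convex domain with non-empty interior.*

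*Proof.* For membership, apply Lemma 5 with $\varepsilon=2^{-g(L)}$ and then Theorem 4(a). A proposed exact description can be verified in polynomial time, since the equilibrium conditions form a small formula in the one variable $\alpha$. Small formulas also express that the input defines continuous quasiconcave functions, so validity of the input can be checked as well.

For hardness, choose two rational points at which $u_i$ has different values. The segment between them contains a rational subsegment on which $u_i$ is strictly monotone. Given a bimatrix game, map the payoffs of player $i$ affinely into this subsegment, in the direction of increasing utility. Then $U_i$ is a strictly increasing function of the original expected payoff, so the equilibria are unchanged. A rational equilibrium is recovered from the supports of an exact one by linear programming. ∎

**Corollary 7.** *For quasiconcave instances of width at most $k$, deciding whether some NE satisfies a given constraint is NP-complete.*

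*Proof.* Theorem 4(a) gives a certificate of polynomial size, which is verified as above. Lower bounds on the payoffs already make the problem NP-hard for bimatrix games [9]. ∎

### 4.2 Dependence on the Number of Objectives

The *degree* of a profile is the degree over $\mathbb Q$ of the field generated by its probabilities. It is a lower bound on the length of any exact description.

**Theorem 8.** *For all $d,e\ge2$ there is a two-player game with $d$ objectives, utilities $u_1(w)=u_2(w)=\min_l w_l$, and $(d-1)(e+1)$ actions per player, whose unique NE has degree $e^{d-1}$. Its size is polynomial in $d$ and $e$.*

*Proof.* Both players have the actions $(l,j)$ with $1\le l<d$ and $1\le j\le e+1$. Let $r$ be their number. Let $q_l$ be the $l$-th prime and put $\rho_l=q_l^{-1/e}/d$. Partial fractions give rational numbers $c_{lj}$ of polynomial size such that
$$\sum_{j}\frac{c_{lj}}{j+T}=\frac{q_l\,(dT)^e-1}{\prod_j(j+T)} .\tag{4}$$
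For $T\ge0$, this expression has the sign of $T-\rho_l$.

Suppose player 1 plays $a$ and player 2 plays $a'=(l,j)$. Let $\chi=1$ if $a=a'$, and $\chi=0$ otherwise. Player 2 receives $-\chi$ in every objective. Player 1 receives $j\chi$ in every objective, and an additional $\chi-1/r+c_{lj}$ in objective $l$.

The utilities are concave, so an NE $(x,y)$ exists. Put $w=p_1(x,y)$. By the minimax theorem, there is a probability vector $\lambda$, supported on the smallest coordinates of $w$, such that $x$ maximises $\lambda\cdot p_1(\cdot,y)$. Up to a term that is the same for all actions, this scalarisation gives action $(l,j)$ the value $(j+\lambda_l)y_{lj}$.

It follows that $\operatorname{supp}x\subseteq\operatorname{supp}y$. Player 2 only uses actions at which $x$ is smallest, so $x$ is uniform on all actions. Consequently $y_{lj}$ is proportional to $1/(j+\lambda_l)$, and
$$w_l-w_d=\sum_jc_{lj}y_{lj}$$
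has the sign of $\lambda_l-\rho_l$ by (4).

If $\lambda_l>\rho_l$, then $w_l>w_d$ and hence $\lambda_l=0$, a contradiction. Thus $\lambda_l\le\rho_l<1/d$ for all $l<d$, which gives $\lambda_d>0$. Then $w_l\ge w_d$, and so $\lambda_l=\rho_l$. This proves uniqueness.

As $y_{l1}/y_{l2}=(2+\rho_l)/(1+\rho_l)$, the probabilities generate $\mathbb Q(q_1^{1/e},\dots,q_{d-1}^{1/e})$. By Besicovitch's theorem [10], this field has degree $e^{d-1}$. ∎

The degree is therefore unbounded even with two objectives. Taking $e=2$ shows that exact descriptions can have superpolynomial length when $d$ is not fixed.

## 5 Blended Settings

In a *blended setting* [5], some players use ESR and the others use SER. We first extend our results to this case. We then show that a single SER player without quasiconcavity changes the picture.

### 5.1 Quasiconcave SER Players

**Corollary 9.** *Theorem 4, PPAD-completeness and Corollary 7 hold for blended settings of width at most $k$, provided that the SER players have continuous quasiconcave semialgebraic utilities and the scalarised payoffs of the ESR players are given as rational numbers. In particular, they hold for ordinary games with rational payoffs in which $m_3+\dots+m_n$ is bounded.*

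*Proof.* Replace the payoff vectors of each ESR player by $(u_i(p_i(a)),0,\dots,0)$ and their utility by $w\mapsto w_1$. Their SER value in the new game equals their ESR value in the old one. ∎

For general three-player games, exact computation is FIXP-complete, and profiles with doubly exponentially small regret can be far from every NE [3]. The payoff threshold problem is $\exists\mathbb R$-complete [11]. By Corollary 9, bounding the number of actions of just one player brings all three questions back to their bimatrix behaviour.

### 5.2 Approximate Equilibria Without Quasiconcavity

Fix a polynomial $u$ on $\mathbb R^d$ with rational coefficients. A *$u$-game* has two players. Player 1 uses SER with utility $u$, and player 2 uses ESR with rational scalarised payoffs.

**Definition 5 (Convex and saddle points).** Let $\nabla u(z)\ne0$, and consider the quadratic form $v\mapsto v^\top\nabla^2u(z)v$ on the vectors $v\perp\nabla u(z)$. We call $z$ a *convex point* if this form takes a positive value, and a *saddle point* if it takes both signs.

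Thus a saddle point refers to the shape of the indifference surface through $z$. If $\nabla u$ does not vanish on an open convex set $\Omega$, then $u$ is quasiconcave on $\Omega$ exactly when $\Omega$ contains no convex point [12].

Both conditions in Definition 5 are open, so we may work at a rational convex or saddle point $z^*$. Write $H=\nabla^2u(z^*)$ and choose rational vectors as follows.

- Take $v_1\perp\nabla u(z^*)$ with $\alpha:=\frac12v_1^\top Hv_1\in(0,1]$.
- Take $v_0$ with $\nabla u(z^*)\cdot v_0=\alpha$.
- At a saddle point, take $v_2\perp\nabla u(z^*)$ with $v_1^\top Hv_2=0$ and $\frac12v_2^\top Hv_2=-\alpha\beta$, where $0<\beta\le\frac14$. Otherwise put $v_2=0$ and $\beta=0$.

We let the triple $(a,b,w)$ stand for the payoff vector $z^*+av_1+bv_2+wv_0$. In these coordinates, $(u-u(z^*))/\alpha$ becomes
$$f(a,b,w)=w+a^2-\beta b^2+R(a,b,w).\tag{5}$$
If $a$ and $b$ have weight one and $w$ has weight two, every monomial of $R$ has weight at least three. On a sufficiently small rational cube $W=[-\omega,\omega]^3$ we therefore have
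$$\partial_wf\ge\tfrac12,\qquad\partial_a^2f\ge1,\qquad \tfrac12a^2\le f(a,0,0)\le2a^2,\qquad f(a,0,-2a^2)\le0.\tag{6}$$

The next lemma gives a condition under which mixed deviations can be ignored.

**Lemma 10 (Pure deviations suffice).** *The following holds if $\omega$ is small enough. If finitely many points $(a_i,b_i,w_i)\in W$ satisfy $|b_i-b_j|\le|a_i-a_j|$ for all $i,j$, then one of them maximises $f$ over their convex hull.*

*Proof.* By the implicit function theorem and $\partial_wf>0$, there is a smooth function $\psi$ near the origin such that, for $(a,b,w)\in W$ and $c\in f(W)$,
$$f(a,b,w)\le c\iff w+\psi(a,b,c)\le0 .$$
Its Hessian in $(a,b)$ at the origin is $\operatorname{diag}(2,-2\beta)$. For small $\omega$, this Hessian dominates $\operatorname{diag}(1,-1)$ throughout the relevant region.

Let $c$ be the largest value of $f$ at the given points, and draw $(a,b,w)$ from any distribution on them. A variance is half the mean squared difference of two independent draws, so $\operatorname{Var}b\le\operatorname{Var}a$. Taylor's theorem at the mean gives
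$$\mathbb E\,\psi(a,b,c)-\psi(\mathbb Ea,\mathbb Eb,c)\ge\tfrac12(\operatorname{Var}a-\operatorname{Var}b)\ge0 .$$
Hence $\mathbb Ew+\psi(\mathbb Ea,\mathbb Eb,c)\le\mathbb E[w+\psi(a,b,c)]\le0$. ∎

Fix such an $\omega$. A *test system* in variables $\xi\in\mathbb R^{n'}$ consists of:

- rational linear maps $\pi_0,\dots,\pi_q:\mathbb R^{n'}\to\mathbb R^3$;
- a rational $\rho\in(0,\frac14]$ such that every $\pi_i$ maps the simplex $\Sigma=\{\xi:\xi_j\ge-\rho,\ \sum_j\xi_j\le n'\rho\}$ into $\frac12W$;
- finitely many rational affine inequalities $\ell(\xi)\le0$.

The simplex contains $[-\rho,\rho]^{n'}$. We always take $1/\rho$ to be an integer that is polynomially bounded in $n'$ and in the largest coefficient of the maps. A point $\xi\in\Sigma$ is *$\gamma$-stable* if it satisfies the inequalities and $f\le f(\pi_0(\xi))+\gamma$ on the convex hull of the points $\pi_i(\xi)$.

**Lemma 11 (From test systems to games).** *From a test system we can construct in polynomial time a $u$-game, with the payoffs of player 1 in $W$, that has two properties. If a $\gamma$-stable point exists for some $\gamma\ge0$, the game has a $\gamma$-equilibrium. If the game has an NE, a $0$-stable point exists.*

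*Proof.* The columns are the vertices of $\Sigma$ and two further actions, *left* and *right*. The rows are $0,\dots,q$, one row for each inequality $\ell$, and two rows $+$ and $-$. Each cell below lists the payoff vector of player 1, followed by the scalarised payoff of player 2. The rational number $c>0$ is chosen small enough to keep all vectors in $W$.

| | vertex $\xi$ | left | right |
|---|---|---|---|
| $0$ | $\pi_0(\xi);\ 0$ | $\mathbf 0;\ 0$ | $\mathbf 0;\ 0$ |
| $i\ge1$ | $\pi_i(\xi);\ 0$ | $\mathbf 0;\ 1$ | $\mathbf 0;\ 0$ |
| $\ell$ | $\pi_0(\xi)+(0,0,c\,\ell(\xi));\ 0$ | $\mathbf 0;\ 1$ | $\mathbf 0;\ 0$ |
| $+$ | $\pi_0(\xi);\ 0$ | $(\omega/3,0,0);\ 1$ | $(\omega,0,0);\ 0$ |
| $-$ | $\pi_0(\xi);\ 0$ | $(-\omega,0,0);\ 0$ | $(-\omega/3,0,0);\ 1$ |

Let $\xi$ be $\gamma$-stable. Let player 1 play row $0$, and let player 2 mix the vertices with mean $\xi$. Player 2 is indifferent. Any deviation of player 1 yields a point in the convex hull of the $\pi_i(\xi)$, possibly with a lowered third coordinate. It gains at most $\alpha\gamma\le\gamma$.

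Conversely, consider an NE. Suppose that row $0$ has probability less than one. Then player 2 only uses *left* and *right*. The vectors available to player 1 form a segment of the $a$-axis, whose ends are reached only by the pure strategies $+$ and $-$. As $f$ is strictly convex in $a$, player 1 plays one of these two. Against $+$, player 2 plays *left*, and then $-$ is better by (6), since $2(\omega/3)^2<\omega^2/2$. Against $-$, player 2 plays *right*, and then $+$ is better. This is a contradiction, so player 1 plays row $0$.

If *left* or *right* had positive probability, the expected vectors of $+$ and $-$ would lie strictly on opposite sides of that of row $0$, on a line parallel to the $a$-axis. By strict convexity, one of them would be better. Player 2 therefore mixes only vertices, with some mean $\xi$. Since row $\ell$ is not better than row $0$, we have $\ell(\xi)\le0$. Since no mixture of the rows $0,\dots,q$ is better, $\xi$ is $0$-stable. ∎

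**Theorem 12.** *Let $u$ be a rational polynomial without critical points on an open convex set $\Omega$. If $u$ is not quasiconcave on $\Omega$, then for every $\mu\ge1$ there is a $u$-game of size polynomial in $\mu$, with payoff vectors in $\Omega$, that has a $2^{-2^\mu}$-equilibrium but no NE. Consequently, the conclusion of Theorem 4(b) holds for the class of $u$-games with payoff vectors in $\Omega$ if and only if $u$ is quasiconcave on $\Omega$.*

*Proof.* Work at a convex point of $\Omega$, with $\omega$ so small that all payoff vectors lie in $\Omega$. Use variables $t_0,\dots,t_\mu$, the maps $\pi_0=\mathbf 0$ and $\pi_j=(-t_{j-1},0,-t_j)$ for $1\le j\le\mu$, and the conditions $t_0=\rho$ and $t_\mu=0$.

At a $0$-stable point, $t_j=0$ implies $t_{j-1}=0$ by (6). This contradicts $t_0=\rho$, so the game of Lemma 11 has no NE.

On the other hand, put $t_j=2t_{j-1}^2$ for $1\le j<\mu$. Then $2t_j\le2^{-2^j}$. By (6), $f(\pi_j)\le0$ for $j<\mu$, and $f(\pi_\mu)\le2t_{\mu-1}^2\le2^{-2^\mu}$. By Lemma 10 this point is $2^{-2^\mu}$-stable, and Lemma 11 gives the approximate equilibrium.

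The last statement now follows from Corollary 9. ∎

### 5.3 Utility Functions With a Saddle Point

A saddle point lets player 1 test both upper and lower bounds on squares. This is enough to express arbitrary polynomial equations. Following an idea of Miltzow and Schmiermann [13], we work at a scale so small that the remainder in (5) is harmless.

**Theorem 13.** *Let $u$ be a fixed rational polynomial with a saddle point in the sense of Definition 5. Deciding whether a $u$-game has a Nash equilibrium is $\exists\mathbb R$-complete.*

*Proof.* **Membership.** The statement that $u\le c$ on the convex hull of $d+1$ variable points is equivalent to a fixed quantifier-free formula. Imposing it for all $(d+1)$-tuples of rows expresses that player 1 plays a best response. The conditions for player 2 are quadratic inequalities.

**The source problem.** It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero in the unit ball [14]. After adding a slack variable and the equation of the unit sphere, we may ask for a zero in the cube instead.

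A non-zero minimum of an integer quartic over $[-1,1]^j$, with $j\ge2$ and coefficients bounded by $H_0\ge6j$, has absolute value at least $(2^{4-j/2}H_04^j)^{-j8^j}$ [15, Theorem 1]. Apply this to the sum of squares of our polynomials. We obtain a polynomially bounded integer $\nu$ with the following property, where $\delta=4^{-2^\nu}$. If all the polynomials have absolute value at most $\delta$ at some point of the cube, then they have a common zero in the cube. We take $\nu$ larger than the input length and than a sufficiently large constant depending on $u$.

Add variables $T_0,\dots,T_\nu$ with the equations $T_0-\frac14=0$ and $T_j-T_{j-1}^2=0$. Name all variables $X_1,\dots,X_r$, with $X_r=T_\nu$, and put $X_0=1$. Each equation now has the form
$$F(X)=\sum_{0\le i\le j\le r}F_{ij}X_iX_j=0.$$
Let $\Gamma\ge1$ be the largest of the sums $\sum|F_{ij}|$.

**The test system.** Its variables are $x_0,\dots,x_r$, then $y_{ij}$ for $0\le i\le j\le r$, a tolerance $\vartheta$, and $t_0,\dots,t_{\nu+2}$. Write $\eta=x_0$. We intend $x_i=\eta X_i$ and $y_{ij}=x_ix_j$. The maps are
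$$
\begin{aligned}
\pi_0&=(\eta,\ 0,\ 0),\\
\pi_{ij}^\pm&=\big(x_i\pm x_j,\ 0,\ y_{00}-\vartheta-(y_{ii}\pm2y_{ij}+y_{jj})\big)&&(0\le i\le j\le r),\\
\pi_i'&=\big((2i+1)\eta,\ x_i,\ y_{00}-\vartheta-(2i+1)^2y_{00}+\beta y_{ii}\big)&&(1\le i\le r),\\
\pi_j''&=(-t_{j-1},\ 0,\ -t_j)&&(1\le j\le\nu+2).
\end{aligned}
$$
The first inequalities are
$$|x_i|\le\eta,\qquad|y_{ij}|\le y_{00},\qquad0\le2\vartheta\le y_{00}.\tag{7}$$

Suppose that (7) holds, $\eta\le1$ and $y_{00}\le8\eta^2$. By the weights of the monomials of $R$, we have $|R|\le C\eta^3$ at $\pi_0$, $\pi^\pm_{ij}$ and $\pi_i'$, for a computable integer $C\ge1$ that is polynomial in $r$. Put $Z_{ij}=x_ix_j-y_{ij}$. By (5), with errors of at most $2C\eta^3$,
$$
\begin{aligned}
f(\pi_{ij}^\pm)-f(\pi_0)&\approx Z_{ii}\pm2Z_{ij}+Z_{jj}-Z_{00}-\vartheta,\\
f(\pi_i')-f(\pi_0)&\approx\big((2i+1)^2-1\big)Z_{00}-\beta Z_{ii}-\vartheta.
\end{aligned}\tag{8}
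$$

Let $\kappa=1+(2r+1)^2/\beta$ and $M=\lceil96\kappa\Gamma\rceil+2C$. The remaining conditions are
$$
\begin{gathered}
\sum F_{ij}y_{ij}=0\ \text{ for every equation }F,\qquad M\vartheta=y_{0r},\qquad M^2y_{00}=x_r,\\
2C\eta\le1,\qquad t_0=\rho,\qquad0\le t_{\nu+2}\le\eta .
\end{gathered}\tag{9}
$$
Both $M$ and $1/\rho$ are at most $2^{O(\nu)}$, so our choice of $\nu$ gives $\delta\le\min\{\rho,M^{-2}\}$. The construction takes polynomial time. By Lemma 11, it suffices to show that a $0$-stable point exists exactly when the equations have a solution in the cube.

**From a solution to a stable point.** A solution $X$ has $X_r=\delta$. Put
$$\eta=\delta/M^2,\quad x_i=\eta X_i,\quad y_{ij}=x_ix_j,\quad\vartheta=M\eta^3,\quad t_0=\rho,\quad t_j=2t_{j-1}^2 .$$
All coordinates lie in $[-\rho,\rho]$, and $t_{\nu+2}\le\delta^2\le\eta$. The other conditions in (7) and (9) follow by substitution.

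Since $Z=0$ and $\vartheta\ge2C\eta^3$, equation (8) gives $f\le f(\pi_0)$ at all $\pi_{ij}^\pm$ and $\pi_i'$. By (6), $f(\pi_j'')\le0\le f(\pi_0)$. The points $\pi_i'$ have $a=3\eta,5\eta,\dots$ and $|b|\le\eta$, while all other points have $a\le2\eta$ and $b=0$. Lemma 10 therefore applies, and the point is $0$-stable.

**From a stable point to a solution.** At a $0$-stable point we have $\eta>0$. Otherwise $f(\pi_0)=0$ and $t_{\nu+2}=0$, which forces $t_0=0$ as in Theorem 12. Next, $\pi_{00}^-=(0,0,y_{00}-\vartheta)$, so (6) and (7) give
$$y_{00}/4\le f(\pi_{00}^-)\le f(\pi_0)\le2\eta^2.$$
Thus (8) is valid. Put $e=\vartheta+2C\eta^3$. We read off the following bounds in turn.

- The points $\pi_{00}^\pm$ give $-e\le Z_{00}\le e/3$.
- The points $\pi_{ii}^+$ give $Z_{ii}\le e/2$.
- The points $\pi_i'$ give $Z_{ii}\ge-(2r+1)^2e/\beta$.
- The points $\pi_{ij}^\pm$ then give $|Z_{ij}|\le\kappa e$ for all $i\le j$.

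Put $X_i=x_i/\eta\in[-1,1]$ and $\Delta=\kappa e/\eta^2$. Then $|X_iX_j-y_{ij}/\eta^2|\le\Delta$, and so $|F(X)|\le\Gamma\Delta$ for every equation.

We now bound $\Delta$. The inequality $3Z_{00}\le e\le y_{00}/2+\eta^2$ gives $y_{00}\ge\eta^2/2$. By (9), it follows that $\eta\le2X_r/M^2$ and $\vartheta/\eta^2\le(X_r+\Delta)/M$. Since $M\ge2C$,
$$\frac\Delta\kappa=\frac\vartheta{\eta^2}+2C\eta\le\frac{3X_r+\Delta}M .$$
As $M\ge2\kappa$, this gives $\Delta\le6\kappa X_r/M$. Every equation therefore holds up to an error of $\zeta:=X_r/16\le\frac1{16}$.

By induction, $|T_j-4^{-2^j}|\le4\zeta$ for all $j$. Indeed, an error of at most $4\zeta$ leads to an error of at most $4\zeta(\frac12+4\zeta)+\zeta\le4\zeta$ in the next step. For $j=\nu$ we obtain $X_r\le\delta+X_r/4$, and hence $\zeta\le\delta/12$. By the choice of $\delta$, the original polynomials have a common zero in the cube. ∎

A simple example is $u(w)=w_1w_2+w_3$, which describes a player who balances two objectives and values a third linearly. It is increasing on the positive orthant, and every point is a saddle point.

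## 6 Algorithmic Implications

Algorithm 1 collects the steps behind Theorem 6. Like the algorithm for pure equilibria in [5], it constructs a single-objective game and passes it to a standard solver. Here the constructed game differs from the trade-off game, and its equilibrium is used to select a chart.

> **Algorithm 1: Computing an exact NE of an MONFG**
>
> **Input:** a quasiconcave instance of width at most $k$.
>
> 1. Set $\varepsilon=2^{-g(L)}$.
> 2. Reduce the search for an $\varepsilon$-equilibrium to a bimatrix game (Lemma 5 and [2]).
> 3. Solve the bimatrix game and decode a rational $\varepsilon$-equilibrium.
> 4. Compute the linear certificates, the two vertices and their chart (Lemmas 1 and 2).
> 5. Return the exact description of the limit along this chart (Lemma 3).

Everything except solving the bimatrix game takes polynomial time. Alternatively, one can enumerate all $2^{O(m)}$ pairs of bases and test each chart against the hypothesis of Lemma 3. This finds an exact NE in time $2^{O(m)}\mathrm{poly}(L)$, a bound of the same form as that of support enumeration in bimatrix games. The polynomial factors depend on $k$, and we do not claim that either method is practical in its present form.

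## 7 Related Work

Rădulescu et al. [4] developed the utility-based analysis of MONFGs, and Röpke et al. [5] gave the existence theorem and the definition of blended equilibria that we use. Later work related MONFGs to continuous games and applied fictitious play, without a general convergence guarantee [16].

For concave games, approximate equilibria can be computed in PPAD [17], and Lemma 5 is a result of this standard kind. Filos-Ratsikas et al. developed methods for placing exact problems in FIXP [18], and in PPAD when the problems have rational solutions [19]. By Theorem 8, our equilibria have unbounded degree, so the latter method does not apply. We are not aware of an earlier proof of exact PPAD membership, either for MONFGs with non-linear utilities or for $m\times m\times k$ games.

The closest technique is that of Hansen et al. [20]. To compute the minmax value of a player with few actions, they reduce the supports of the opponents one at a time and then apply real algebra in fixed dimension. Lemma 2 also treats one player at a time. Equilibrium supports cannot be made small, as Theorem 8 shows, so we bound the dimension of faces of parametrised polytopes instead. Pieces of bounded dimension and limits are also used by Grigoriev and Pasechnik [21] for systems with few quadratic constraints. Vavasis [22] gave short certificates for linear systems with one quadratic inequality.

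Crawford [23] showed that equilibria can fail to exist without expected utility. Fiat and Papadimitriou [24] introduced the associated decision problem, and Mavronicolas and Monien [25] proved it NP-hard for several risk valuations. The rows $+$ and $-$ in Lemma 11 follow their use of Crawford's game as a gadget. Repeated squaring is a classical source of doubly exponential gaps (see [26]). The simulation of polynomial equations by curved constraints at a very small scale is taken from [13]. In Theorem 13, all constraints must in addition be enforced by one player whose mixed deviations combine them, which is the purpose of Lemma 10.

## 8 Conclusion and Future Work

We determined the complexity of exact equilibria in two-player MONFGs with a fixed number of objectives and continuous quasiconcave semialgebraic utilities. Although the equilibria can have unbounded algebraic degree, finding one is equivalent to solving a bimatrix game. The result extends to blended settings and to additional players with boundedly many actions in total.

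Both main assumptions matter. With many objectives, exact descriptions can be superpolynomially long. Among polynomial utilities without critical points, only the quasiconcave ones guarantee that polynomially many bits of accuracy place a profile near an exact equilibrium. A saddle point makes even the existence problem $\exists\mathbb R$-complete.

Two questions remain open. First, we have not determined the exact complexity of existence for polynomial utilities that have convex points but no saddle points. This case includes $w_1^2+w_2^2$, and Theorem 12 shows that our rounding argument cannot place it in NP. Second, it would be useful to have a pivoting method that moves directly between charts, in the manner of the Lemke–Howson algorithm.
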